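# Concentration bounds for semi-discrete optimal transport maps: The log-concave case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning systems must divide a continuous distribution among finitely many targets in prescribed proportions. Semi-discrete optimal transport does this at least cost, but its cells usually have to be learned from samples. The error is known to decay as $n^{-1/2}$ with the sample size $n$. Its optimal dependence on the number $K$ of targets has remained open, even for a Gaussian source. We prove that, for every log-concave source, the empirical transport map misassigns more than an $\epsilon$ fraction of the mass with probability at most $4\exp(-cn\epsilon^2/K^2)$, where $c$ is universal. The resulting sample complexity $K^2/\epsilon^2$ is minimax optimal. We also determine the local minimax rate of each instance, under an explicit condition on $n$, in terms of the currents in an electrical network.

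## 1 Introduction

A generative model may need to pair Gaussian noise with training examples so that every example receives an equal share of the noise [1]. A market may need prices at which a population of buyers demands exactly the available supply [12]. In both cases, a source distribution is to be split among $K$ targets, called atoms. Under the quadratic cost, the best split is a partition into convex Laguerre cells [2]. On the real line, the cell boundaries are quantiles of the source, so learning the cells is a multivariate form of quantile estimation.

In practice, the source or the target is often available only through samples. Pooladian, Divol and Niles-Weed [16] obtained the rate $n^{-1/2}$ for the squared error when the source density is bounded above and below on a compact convex set. Their constant depends on $K$, the density and the smallest target weight. Slower rates under weaker assumptions appear in [8], and limit laws for a fixed instance in [18]. Genans et al. [10] allow unbounded sources such as the Gaussian. They obtain $O(K^2/(\lambda\sqrt n))$, where $\lambda$ is an instance-dependent spectral gap, and remark that the dependence on $K$ may be conservative. The lower bounds in [10, 16] use only two atoms. The stability inequality of Bansil and Kitagawa [4] bounds the misassigned mass by $O(K)$ times the $\ell_1$ error of the cell masses. That error is of order $\sqrt{K/n}$ for equal weights, so this route gives at best $K^{3/2}/\sqrt n$.

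We show that the minimax rate is $\min\{1,K/\sqrt n\}$ for a class of sources that contains all log-concave laws, as well as the Cauchy law. The plain plug-in estimator attains it. The constants do not depend on the dimension, the source, the atoms or their weights. We also identify the local minimax rate, which for equal weights can be as small as $\sqrt{K/n}$.

The proof splits the error into a linear term and a second-order remainder, as Bahadur [3] did for quantiles. The linear term involves the graph Laplacian used in Newton's method for optimal transport [13]. For the remainder we use the Brunn–Minkowski concavity of cell masses, which was applied to stability questions in [15]. Concavity bounds each cell's remainder from one side, and conservation of mass then bounds the total from both sides. The random fluctuations are handled by an exchangeability argument in the tradition of tolerance regions and scenario optimization [20, 7].

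Section 2 defines the estimator and the network. Section 3 states the bounds, Section 4 proves them, and Section 5 concludes.

## 2 Background

Let $\mu$ be a probability measure on $\mathbb R^d$ with density $\rho$. Let $y_1,\dots,y_K\in\mathbb R^d$ be distinct, with $K\ge2$. A *potential* is a vector $\psi\in[-\infty,\infty)^K$ with at least one finite entry. It defines a map and a vector of cell masses by
$$T_\psi(x)=\arg\max_j\{\langle x,y_j\rangle+\psi_j\},\qquad G_j(\psi)=\mu(T_\psi=j).$$
Ties have measure zero, and $G$ is continuous on $\mathbb R^K$.

For every positive probability vector $p$, some $\psi\in\mathbb R^K$ satisfies $G(\psi)=p$, and the map $T^p=T_\psi$ is unique almost everywhere [2, 14]. The optimal transport map from $\mu$ to $\sum_jp_j\delta_{y_j}$ is $x\mapsto y_{T^p(x)}$. We fix positive weights $q$ and write $T^q=T_{\psi^*}$.

The loss is the misassigned mass
$$\Delta(S,S')=\mu(S\ne S').$$
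For $r>0$ it bounds $\int\|y_S-y_{S'}\|^r\,d\mu$, up to the factor $\max_{i,j}\|y_i-y_j\|^r$. Throughout, $c$ and $C$ are positive universal constants that may change between lines, and $e_k$ is a standard basis vector. Our assumption on the source is the following.

**(A1)** The density equals $V^{-(d+1)}$ on an open convex set $\Omega$ and vanishes elsewhere, where $V$ is positive and convex.

Every log-concave density satisfies (A1). So does every multivariate Student density with at least one degree of freedom.

**The estimator.** We observe independent samples $X_1,\dots,X_n\sim\mu$ and labels $Y_1,\dots,Y_n\sim q$. If $q$ or $\mu$ is known, the corresponding sample can be simulated. Let $N_j$ be the number of labels equal to $j$. Set $\hat\psi_j=-\infty$ when $N_j=0$, and let the remaining entries be any measurably chosen minimizer of
$$\sum_{i=1}^n\max_{j:N_j>0}\{\langle X_i,y_j\rangle+\psi_j\}-\sum_{j:N_j>0}N_j\psi_j. \tag{1}$$
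This is the linear programming dual of the assignment problem between the two samples. The plug-in estimator is $\hat T=T_{\hat\psi}$, and $\hat p=G(\hat\psi)$ is the vector of true masses of its cells.

**The network.** Let $C_j$ be the closed $j$th cell of $\psi^*$. Join $i\ne j$ by an edge of conductance
$$w_{ij}=\frac1{\|y_i-y_j\|}\int_{C_i\cap C_j}\rho\,d\mathcal H^{d-1},$$
and define the Laplacian by $(Lu)_j=\sum_{i\ne j}w_{ij}(u_j-u_i)$. Lemma 2 below shows that the network is connected under (A1). Hence every $\xi$ with $\sum_j\xi_j=0$ determines the currents
$$f_{ij}(\xi)=w_{ij}(u_j-u_i),\qquad\text{where }Lu=\xi.$$
Our bounds involve three quantities:
$$\sigma_{ij}^2=\sum_kq_kf_{ij}(e_k-q)^2,\qquad \Lambda_n=\sum_j\min\Big\{q_j,\frac1{\sqrt n}\sum_{i\ne j}\sigma_{ij}\Big\},\qquad h=\max_{k,l}\sum_{i<j}|f_{ij}(e_k-e_l)|.$$
Here $\Lambda_n$ adds up the currents that sampling noise drives through the cells, each capped at the mass of its cell. The number $h$ is the largest average number of edges crossed by a unit current. Lemma 2 shows that $\Lambda_n\le(K-1)/\sqrt n$ and $1\le h\le K-1$.

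Finally, define
$$\Phi(\xi)=\sum_j\min\Big\{q_j,\sum_{i\ne j}|f_{ij}(\xi)|\Big\},\qquad D(p,q)=\sum_j\frac{(p_j-q_j)^2}{\max\{p_j,q_j\}}.$$

## 3 Concentration bounds

We state five results. The first controls the masses of the estimated cells, and the second converts errors in these masses into errors in the map. The third is the concentration bound for $\hat T$. The last two establish its optimality.

**Proposition 1 (*Cell mass concentration bound*).** *For every source with a density and every $\beta\in[0,\frac12]^K$,*
$$\mathbb E\,e^{n\langle\beta,\hat p-q\rangle}\le\exp\Big(2n\sum_jq_j\beta_j^2+2\|\beta\|_1\Big). \tag{2}$$
*Moreover,*
$$\mathbb E\,e^{nD(\hat p,q)/24}\le e^{6K}. \tag{3}$$

*Proof.* See Section 4.1.

By (2), any fixed collection of labels receives the right total mass up to $O(n^{-1/2}+K/n)$. Uniform convergence over all potentials, the approach of [12], pays $\sqrt{K/n}$ instead.

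The next result is deterministic. It says that the misassigned mass is comparable to the capped electrical current, up to a second-order term.

**Proposition 2 (*Two-sided stability bound*).** *Assume (A1). Let $\psi,\psi'$ be potentials with cell masses $p,p'$, and put $R=h\,(D(p,q)+D(p',q))$. Then*
$$\tfrac1{16}\Phi(p-p')-CR\ \le\ \Delta(T_\psi,T_{\psi'})\ \le\ 8\,\Phi(p-p')+CR.$$

*Proof.* See Section 4.2.

Together, these two propositions give the main result.

**Proposition 3 (*Transport map concentration bound*).** *Assume (A1). For every $n\ge1$ and $\epsilon>0$,*
$$\mathbb E\,\Delta(\hat T,T^q)\le C\Big(\Lambda_n+\frac{hK}n\Big), \tag{4}$$
$$\mathbb P\big[\Delta(\hat T,T^q)>\epsilon\big]\le4\exp\Big(-\frac{cn\epsilon^2}{K^2}\Big). \tag{5}$$
*In particular, $\mathbb E\,\Delta(\hat T,T^q)\le CK/\sqrt n$.*

*Proof.* See Section 4.3.

Thus $O(K^2\epsilon^{-2}\log(4/\delta))$ samples give accuracy $\epsilon$ with probability $1-\delta$. The Dvoretzky–Kiefer–Wolfowitz inequality gives this same sample size for the $K-1$ quantiles of the one-dimensional problem. Under (A1), no instance in any dimension needs more.

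The first term of (4) is the correct rate whenever it is the larger of the two. To state this, consider the weights that lie within sampling error of $q$:
$$\mathcal N_n=\Big\{p:\ \textstyle\sum_jp_j=1,\ \ q_j/2\le p_j\le2q_j\text{ for all }j,\ \ D(p,q)\le K/n\Big\}.$$
We write $\mathbb E_p$ when the labels are drawn from $p$.

**Proposition 4 (*Local minimax bound*).** *Assume (A1), $n\min_jq_j\ge1$ and $hK/n\le\Lambda_n$. Then*
$$c\Lambda_n\le\inf_S\sup_{p\in\mathcal N_n}\mathbb E_p\,\Delta(S,T^p)\le\sup_{p\in\mathcal N_n}\mathbb E_p\,\Delta(\hat T,T^p)\le C\Lambda_n.$$
*The infimum is over all estimators, including those that know $\mu$, $q$ and the atoms.*

*Proof.* See Section 4.4.

For example, take a standard Gaussian source, orthonormal atoms and equal weights. By symmetry, the network is a complete graph with equal conductances, so $f_{ij}(\xi)=(\xi_j-\xi_i)/K$. This gives $\sigma_{ij}^2=2/K^3$ and $h=2(K-1)/K$. The local minimax risk is therefore of order $\sqrt{K/n}$ for all $n\ge2K$.

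Collinear atoms give the worst case.

**Proposition 5 (*Worst-case minimax bound*).** *In each of the following problems, the minimax risk is within universal constant factors of $\min\{1,K/\sqrt n\}$.*

*(a) The source is any known law satisfying (A1), $y_j=(j/K)e_1$, the weights are unknown, and the loss is $\Delta$.*

*(b) The source is an unknown log-concave law, $y_j=(j/K)e_1$, the weights are equal, and the loss is $\Delta$.*

*(c) The source is an unknown log-concave law in dimension $d\ge2$, $y_j=(j/K)e_1+(j\bmod2)e_2$, and the weights are equal. The loss of an estimate $S:\mathbb R^d\to\mathbb R^d$ is $\int\|S-y_{T^q}\|^2d\mu$.*

*Proof.* See Section 4.5.

The factor $K$ is therefore necessary whichever marginal is unknown. Over the class of log-concave sources, it is also necessary for the squared error.

## 4 Proofs

### 4.1 Proof of Proposition 1

Condition on the labels. By duality and integrality of the assignment problem, there is a labelling $\pi$ of $X_1,\dots,X_n$ with counts $N$ such that each $\pi(i)$ maximizes $\langle X_i,y_j\rangle+\hat\psi_j$ over $j$.

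Fix labels $k_1,\dots,k_m$ with counts $M$, and draw fresh points $X_{n+1},\dots,X_{n+m}$ from $\mu$. Among all labellings of the $n+m$ points with counts $N+M$, let $\tau$ maximize $\sum_i\langle X_i,y_{\tau(i)}\rangle$. The objectives of two distinct labellings differ by a nonzero linear function of the points, so $\tau$ is almost surely unique. By exchangeability, $\tau$ is uniform over the labellings with counts $N+M$.

Suppose that $\hat T(X_{n+l})=k_l$ for every $l$. Then $(\pi,k_1,\dots,k_m)$ maximizes $\langle X_i,y_j\rangle+\hat\psi_j$ separately at every point. The potentials contribute the same finite total to every labelling with counts $N+M$, so this labelling equals $\tau$. Hence
$$\mathbb E\Big[\prod_j\hat p_j^{M_j}\,\Big|\,N\Big]\le\mathbb P\big[\tau(n+l)=k_l\ \forall l\mid N\big]=\frac{n!}{(n+m)!}\prod_j\frac{(N_j+M_j)!}{N_j!}. \tag{6}$$

Let $z\in(0,1]^K$. Apply the series $(1-x)^{-(n+1)}=\sum_m\binom{n+m}m x^m$ with $x=\sum_j(1-z_j)\hat p_j$, and expand each power. All coefficients are nonnegative, so (6) gives
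$$\mathbb E\big[\langle z,\hat p\rangle^{-(n+1)}\mid N\big]\le\sum_{M\in\mathbb Z_{\ge0}^K}\prod_j\binom{N_j+M_j}{M_j}(1-z_j)^{M_j}=\prod_jz_j^{-(N_j+1)}.$$
Since $\langle z,\hat p\rangle\le1$ and $N$ is multinomial,
$$\mathbb E\,\langle z,\hat p\rangle^{-n}\le\Big(\sum_j\frac{q_j}{z_j}\Big)^n\prod_j\frac1{z_j}. \tag{7}$$

For $|x|\le\frac12$ we have $e^x\le(1-x)^{-1}\le1+x+2x^2$. For $0\le x\le\frac12$ we also have $(1-x)^{-1}\le e^{2x}$. Taking $z_j=1-\beta_j$ in (7) proves (2).

Now put $\xi=\hat p-q$. For $\beta\in[-\frac12,\frac12]^K$, take $z_j=\frac23(1-\beta_j)\in[\frac13,1]$. The factor $(3/2)^n$ cancels from both sides of (7), leaving
$$\mathbb E\,e^{n\langle\beta,\xi\rangle}\le3^K\exp\Big(2n\sum_jq_j\beta_j^2\Big). \tag{8}$$

Let $B_j$ consist of $1/12$ and the integer multiples of $(nq_j)^{-1/2}$ in $[-\frac16,\frac16]$. Then $\sum_{b\in B_j}e^{-nq_jb^2}\le3$, and (8) yields
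$$\mathbb E\max_{\beta\in\prod_jB_j}\exp\Big(n\sum_j(\beta_j\xi_j-3q_j\beta_j^2)\Big)\le9^K. \tag{9}$$

Put $\alpha_j=\xi_j/\max\{\hat p_j,q_j\}\in[-1,1]$, so that $D(\hat p,q)=\sum_j\alpha_j\xi_j$. Among the points of $B_j$ between $0$ and $\alpha_j/6$, let $\beta_j$ be the farthest from $0$. Since $3q_j|\beta_j|\le|\xi_j|/2$, the $j$th summand in (9) is at least $\beta_j\xi_j/2$. There are two cases.

- If $\beta_j\ne0$, then $|\beta_j|\ge|\alpha_j|/12$, and the summand is at least $\alpha_j\xi_j/24$.
- If $\beta_j=0$, then $\alpha_j<\frac12$ and $\alpha_j^2<36/(nq_j)$. Hence $\hat p_j<2q_j$ and $\alpha_j\xi_j=\alpha_j^2\max\{\hat p_j,q_j\}\le72/n$.

The exponent in (9) is thus at least $nD(\hat p,q)/24-3K$. Since $9e^3\le e^6$, this proves (3). ∎

### 4.2 Proof of Proposition 2

We begin with two lemmas. Write $s_j(x)=\langle x,y_j\rangle+\psi_j^*$. For $b=(b_i)_{i\ne j}$, let
$$H_j(b)=\mu\{x:\ s_i(x)-s_j(x)\le b_i\text{ for all }i\ne j\}.$$
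This is the mass of cell $j$ after its faces have been moved separately.

**Lemma 1.** *Under (A1), whenever $H_j(b)>0$,*
$$\sum_{i\ne j}w_{ij}b_i\ \ge\ q_j-\frac{q_j^2}{H_j(b)}.$$

*Proof.* Borell's theorem [6] states that, under (A1),
$$\frac1{\mu((1-t)A+tB)}\le\frac{1-t}{\mu(A)}+\frac t{\mu(B)}$$
for $t\in[0,1]$ and convex sets $A,B$ of positive measure. The constraints defining $H_j$ are jointly affine in $(x,b)$, so $1/H_j$ is convex. It is finite near $0$, because $H_j$ is continuous and $H_j(0)=q_j$.

A convex function that has all its partial derivatives at an interior point of its domain is differentiable there [17, Theorem 25.2]. It therefore suffices to show that $\partial_iH_j(0)=w_{ij}$. The lemma is then the tangent inequality for $1/H_j$ at $0$.

Fix $i\ne j$, and put
$$P=\{s_k\le s_j\text{ for all }k\ne i,j\},\qquad E=\{s_i=s_j\},\qquad v=\frac{y_i-y_j}{\|y_i-y_j\|^2}.$$
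By Fubini's theorem, $H_j(te_i)=\int_{-\infty}^t\varphi(r)\,dr$, where
$$\varphi(r)=\frac1{\|y_i-y_j\|}\int_E(\rho\mathbf 1_P)(x+rv)\,d\mathcal H^{d-1}(x).$$
As $E\cap P=C_i\cap C_j$, we have $\varphi(0)=w_{ij}$. It remains to check that $\varphi$ is continuous at $0$.

The discontinuities of $\rho\mathbf 1_P$ lie in $\partial\Omega$ and in the hyperplanes $\{s_k=s_j\}$ with $k\ne i,j$. Each of these sets meets $E$ in an $\mathcal H^{d-1}$-null set:

- Both sides of $E$ carry mass, so $E$ meets $\Omega$. Hence $E\cap\partial\Omega$ is the boundary of a convex set within $E$.
- None of the hyperplanes equals $E$. Otherwise one of $s_i,s_j,s_k$ would be a strict convex combination of the other two, and its cell would have mass zero.

Finally, a density satisfying (A1) obeys $\sup_x(1+\|x\|)^{d+1}\rho(x)<\infty$ [5]. Dominated convergence now gives the continuity of $\varphi$ at $0$. ∎

Let $a_{ij}\in\mathbb R^K$ have entries $a_{ij}(k)=f_{ij}(e_k-q)$, so that $f_{ij}(\xi)=\langle a_{ij},\xi\rangle$ for every zero-sum $\xi$. Let $\ell_{ij}=\max_ka_{ij}(k)-\min_ka_{ij}(k)$.

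**Lemma 2.** *Under (A1), the network is connected, and*
$$\sum_{i<j}\ell_{ij}=K-1,\qquad 1\le h\le K-1,\qquad\Lambda_n\le\frac{K-1}{\sqrt n}.$$
*For zero-sum vectors $\xi,\xi'$,*
$$\sum_{i<j}|f_{ij}(\xi)|\le\frac h2\|\xi\|_1,\qquad|\Phi(\xi)-\Phi(\xi')|\le h\|\xi-\xi'\|_1. \tag{10}$$

*Proof.* Suppose that no edge of positive conductance leaves a nonempty proper subset $A$ of labels. For $u=t\mathbf 1_A$ with $t>0$, we have $Lu=0$. Lemma 1 with $b_i=u_j-u_i$ gives $G_j(\psi^*+u)\le q_j$ for $j\in A$. But the sum of these masses tends to $1$ as $t\to\infty$, a contradiction.

Let $L^+$ be the pseudoinverse of $L$, and put $g=L^+(e_j-e_i)$. Up to an additive constant, $a_{ij}$ equals $w_{ij}g$. The vector $g$ is harmonic outside $\{i,j\}$, so by the maximum principle it is largest at $j$ and smallest at $i$. Thus
$$\sum_{i<j}\ell_{ij}=\sum_{i<j}w_{ij}(e_j-e_i)^\top L^+(e_j-e_i)=\operatorname{tr}(L^+L)=K-1,$$
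which is Foster's identity [9].

The upper bounds on $h$ and $\Lambda_n$ follow from $|f_{ij}(e_k-e_l)|\le\ell_{ij}$ and $\sigma_{ij}\le\ell_{ij}/2$. For $k\ne l$, the currents $f_{ik}(e_k-e_l)$ sum over $i$ to $1$, so $h\ge1$.

A zero-sum $\xi$ is a nonnegative combination of vectors $e_k-e_l$ with total weight $\|\xi\|_1/2$. This gives the first part of (10). The second follows because each edge occurs in two terms of $\Phi$. ∎

We now prove the proposition. Abbreviate $D=D(p,q)$, $D'=D(p',q)$ and $\Delta=\Delta(T_\psi,T_{\psi'})$. In Steps 1–3 we assume that $p_j,p_j'\ge q_j/2$ for all $j$. Both potentials are then finite, and we write $\psi=\psi^*+u$ and $\psi'=\psi^*+u'$. For a fixed $j$, put $b_i=u_j-u_i$ and $b_i'=u_j'-u_i'$.

**Step 1: Linearization.** Since $H_j(b)=p_j$, Lemma 1 gives
$$r_j:=(Lu)_j-q_j+\frac{q_j^2}{p_j}\ge0.$$
The entries of $Lu$ sum to zero, so
$$\sum_jr_j=\sum_j\frac{(p_j-q_j)^2}{p_j}\le2D. \tag{11}$$
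Also $(Lu)_j-(p_j-q_j)=r_j-(p_j-q_j)^2/p_j$, and hence $\|Lu-(p-q)\|_1\le4D$. The same argument applies to $u'$. By (10),
$$|\Phi(L(u-u'))-\Phi(p-p')|\le4R. \tag{12}$$

**Step 2: Upper bound.** Let $\gamma_j=\mu(T_{\psi'}=j,\,T_\psi\ne j)$, so that $\sum_j\gamma_j=\Delta$. The set defining $H_j(b\vee b')$ contains the $j$th cells of both potentials. Its mass is therefore at least $p_j+\gamma_j$. Lemma 1 gives
$$r_j+\sum_iw_{ij}(b_i'-b_i)_+\ \ge\ \frac{q_j^2}{p_j}-\frac{q_j^2}{p_j+\gamma_j}=\frac{q_j^2\gamma_j}{p_j(p_j+\gamma_j)}.$$
If $p_j,p_j'\le2q_j$, then $\gamma_j\le2q_j$ and the right side is at least $\gamma_j/8$. In this case,
$$\gamma_j\le8r_j+8\min\Big\{q_j,\sum_iw_{ij}|b_i-b_i'|\Big\}.$$
Otherwise $m=\max\{p_j,p_j'\}>2q_j$, and $\gamma_j\le m\le4(m-q_j)^2/m$. Summing over $j$ and using (11),
$$\Delta\le8\,\Phi(L(u-u'))+16D+4(D+D').$$
The upper bound follows from (12) and $h\ge1$.

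**Step 3: Lower bound.** Let $\gamma_j'=\mu(T_\psi=j,\,T_{\psi'}\ne j)$, so that $H_j(b\wedge b')=p_j-\gamma_j'$. If $\gamma_j'\le q_j/4$, Lemma 1 gives
$$\sum_iw_{ij}(b_i-b_i')_+\le r_j+\frac{q_j^2\gamma_j'}{p_j(p_j-\gamma_j')}\le r_j+8\gamma_j'.$$
If $\gamma_j'>q_j/4$, then $q_j\le8\gamma_j'$. Consequently,
$$\sum_j\min\Big\{q_j,\sum_iw_{ij}(b_i-b_i')_+\Big\}\le8\Delta+2D.$$
Exchange the two potentials and add the resulting inequalities. This gives $\Phi(L(u-u'))\le16\Delta+2(D+D')$, and (12) yields the lower bound.

**Step 4: Small cells.** Let $\psi$ now be arbitrary, and consider the set
$$\{\phi\in\mathbb R^K:\ \phi_j\ge\psi_j\text{ and }G_j(\phi)\ge q_j/2\text{ for all }j\}.$$
It is closed, and it contains $\psi^*+t\mathbf 1$ for large $t$. It is also bounded below in each coordinate. Indeed, some $\psi_k$ is finite, and given $\phi_k\ge\psi_k$ we have $G_j(\phi)\to0$ uniformly as $\phi_j\to-\infty$. So we may choose $\tilde\psi$ in this set with minimal coordinate sum. Put $\tilde p=G(\tilde\psi)$ and $A=\{j:\tilde\psi_j>\psi_j\}$.

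For $j\in A$ we must have $\tilde p_j=q_j/2$. Otherwise $\tilde\psi_j$ could be lowered slightly, and doing so shrinks no other cell. For $j\notin A$, the $j$th cell of $\tilde\psi$ lies inside the $j$th cell of $\psi$. Writing $q(A)=\sum_{j\in A}q_j$, we conclude that
$$\Delta(T_\psi,T_{\tilde\psi})\le q(A)/2\qquad\text{and}\qquad p(A)\le\tilde p(A)=q(A)/2.$$
By the Cauchy–Schwarz inequality,
$$q(A)/2\le\sum_{j\in A}(q_j-p_j)_+\le\sqrt{q(A)D},$$
so $q(A)\le4D$. Hence $\Delta(T_\psi,T_{\tilde\psi})\le2D$ and $\|\tilde p-p\|_1\le4D$. The function $x\mapsto(x-q_j)^2/\max\{x,q_j\}$ is $2$-Lipschitz on $[0,\infty)$, which gives $D(\tilde p,q)\le9D$.

Replacing $\psi$ by $\tilde\psi$ therefore changes $\Delta$ by at most $2D$, changes $\Phi(p-p')$ by at most $4hD$, and multiplies $D$ by at most $9$. We make the same replacement for $\psi'$ and apply Steps 1–3. ∎

### 4.3 Proof of Proposition 3

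We prove (4) in a stronger form, which is also needed for Proposition 4:
$$\sup_{p\in\mathcal N_n}\mathbb E_p\,\Delta(\hat T,T^p)\le C\Big(\Lambda_n+\frac{hK}n\Big). \tag{13}$$
The network remains that of $q$. Fix $p\in\mathcal N_n$, put $\xi=\hat p-p$, and apply Proposition 1 with $p$ in place of $q$.

The divergence $D(p,q)$ lies between $\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$ and four times that sum. The triangle inequality and (3) therefore give
$$\mathbb E_pD(\hat p,q)\le8\,\mathbb E_pD(\hat p,p)+8D(p,q)\le CK/n. \tag{14}$$

Next, take $\beta=te_k$ in (2), apply Jensen's inequality and let $t\downarrow0$. This shows $\mathbb E_p\xi_k\le2/n$. Since $\xi$ sums to zero, $\|\mathbb E_p\xi\|_1\le4K/n$.

Let $a\ne0$ be a nonnegative vector, and set
$$s^2=\sum_kp_ka_k^2,\qquad W=n\langle a,\xi\rangle-2\|a\|_1,\qquad\lambda=\frac1{2(s\sqrt n+\|a\|_1)}.$$
Taking $\beta=\lambda a$ in (2) gives $\mathbb E_pe^{\lambda W}\le e^{1/2}$. Since $W_+\le e^{\lambda W-1}/\lambda$, we obtain
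$$\mathbb E_p\langle a,\xi\rangle_+\le\frac{2s}{\sqrt n}+\frac{4\|a\|_1}n.$$
Apply this to the positive and negative parts of $a_{ij}$, for each of which $s^2\le2\sigma_{ij}^2$. Using $|x|=2x_+-x$,
$$\mathbb E_p|f_{ij}(\xi)|\le\frac{12\sigma_{ij}}{\sqrt n}+\sum_k|a_{ij}(k)|\Big(\frac8n+|\mathbb E_p\xi_k|\Big).$$
By (10), $\sum_{i<j}|a_{ij}(k)|\le h$ for each $k$. The last term therefore sums over the edges to at most $12hK/n$. Jensen's inequality gives
$$\mathbb E_p\Phi(\xi)\le12\Lambda_n+24hK/n.$$
Together with (14) and Proposition 2, this proves (13).

For (5), take $p=q$. For any $a\in[0,1]^K$ we have $-\langle a,\xi\rangle=\langle\mathbf 1-a,\xi\rangle$. Two applications of (2) give
$$\mathbb E\,e^{\lambda n|\langle a,\xi\rangle|}\le2e^{2n\lambda^2+2\lambda K},\qquad0\le\lambda\le\tfrac12. \tag{15}$$
Let $Z=\frac1{K-1}\sum_{i<j}|f_{ij}(\xi)|$. Each $f_{ij}(\xi)$ equals $\ell_{ij}\langle a,\xi\rangle$ for a deterministic $a\in[0,1]^K$. Since $\sum_{i<j}\ell_{ij}=K-1$, the variable $Z$ is a convex combination of variables $|\langle a,\xi\rangle|$. Thus $Z\le1$, and by convexity $Z$ also satisfies (15). Choosing $\lambda=t/4$ for $t\le1$ gives
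$$\mathbb P[Z>2K/n+t]\le2e^{-nt^2/8},$$
and this bound is trivial for $t>1$.

Combine this with (3) and Markov's inequality. For $\delta\in(0,1)$, with probability at least $1-\delta$,
$$Z\le\frac{2K}n+\sqrt{\frac{8\log(4/\delta)}n}\qquad\text{and}\qquad D(\hat p,q)\le\frac{24(6K+\log(2/\delta))}n.$$
Put $x=K\sqrt{\log(4/\delta)/n}$. On this event, Proposition 2 gives
$$\Delta(\hat T,T^q)\le16KZ+CK\,D(\hat p,q)\le C(x+x^2).$$
Since the loss is at most $1$, it is at most $Cx$. This proves (5), and integrating (5) gives the bound $CK/\sqrt n$. ∎

### 4.4 Proof of Proposition 4

The upper bound is (13). For the lower bound, fix $\kappa\in(0,\frac14]$, to be chosen below. Let $\theta_1,\dots,\theta_K$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$, and define
$$p(\theta)=q+\frac\kappa{\sqrt n}\sum_k\theta_k\sqrt{q_k}\,(e_k-q).$$
The condition $n\min_jq_j\ge1$ implies $n\ge K$, so
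$$\Big|\frac{p_j(\theta)}{q_j}-1\Big|\le\frac{\kappa}{\sqrt n}\big(q_j^{-1/2}+\sqrt K\big)\le\frac12.$$
For every $b\in\mathbb R^K$, direct expansion gives
$$\sum_j\frac{(p_j(b)-q_j)^2}{q_j}=\frac{\kappa^2}n\big(\|b\|^2-\langle b,\sqrt q\rangle^2\big)\le\frac{\kappa^2\|b\|^2}n. \tag{16}$$
In particular, $D(p(\theta),q)\le\kappa^2K/n$ and $p(\theta)\in\mathcal N_n$.

Draw the labels $Y$ from $p(\theta)$. Let $\theta'$ be a draw from the posterior, conditionally independent of $\theta$ given $Y$. The source sample carries no information about $\theta$. For any estimator $S$, the pairs $(S,\theta)$ and $(S,\theta')$ therefore have the same law. By the triangle inequality and Proposition 2,
$$2\,\mathbb E\,\Delta(S,T^{p(\theta)})\ge\frac1{16}\mathbb E\,\Phi(p(\theta)-p(\theta'))-C\kappa^2\frac{hK}n. \tag{17}$$

Fix $b\ne0$. The van Trees inequality [11] bounds the Bayes mean squared error for $\langle b,\theta\rangle$ from below by $\|b\|^4/(I_0+I_1)$. Here $I_0$ is the Fisher information of the prior in direction $b$, and $I_1$ is the average Fisher information of the data in that direction. For our prior, $I_0=\pi^2\|b\|^2$. By (16) and $p_j(\theta)\ge q_j/2$, we have $I_1\le2\kappa^2\|b\|^2$. Hence $U=\langle b,\theta-\theta'\rangle$ satisfies
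$$\mathbb EU^2=2\,\mathbb E\operatorname{Var}(\langle b,\theta\rangle\mid Y)\ge\|b\|^2/5.$$
Each of $\theta$ and $\theta'$ has independent symmetric coordinates bounded by $1$. Minkowski's inequality then gives $\mathbb EU^2\le4\|b\|^2$ and $\mathbb EU^4\le48\|b\|^4$. By Hölder's inequality,
$$\mathbb E|U|\ge\frac{(\mathbb EU^2)^{3/2}}{(\mathbb EU^4)^{1/2}}\ge c\|b\|.$$

Now take $b_k=\sqrt{q_k}\,a_{ij}(k)$. Then $\|b\|=\sigma_{ij}$ and $f_{ij}(p(\theta)-p(\theta'))=\kappa U/\sqrt n$. Put
$$F_j=\sum_{i\ne j}|f_{ij}(p(\theta)-p(\theta'))|,\qquad m_j=\frac\kappa{\sqrt n}\sum_{i\ne j}\sigma_{ij}.$$
The bounds on $U$ show that $\mathbb EF_j\ge cm_j$ and $\mathbb EF_j^2\le4m_j^2$. By the Paley–Zygmund inequality, $\mathbb P[F_j\ge cm_j]\ge c$. Therefore
$$\mathbb E\,\Phi(p(\theta)-p(\theta'))=\sum_j\mathbb E\min\{q_j,F_j\}\ge c\kappa\Lambda_n.$$
Since $hK/n\le\Lambda_n$, the right side of (17) is at least $(c\kappa-C\kappa^2)\Lambda_n$. A sufficiently small universal $\kappa$ completes the proof. ∎

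### 4.5 Proof of Proposition 5

All three upper bounds follow from Proposition 3.

**(a)** Take equal weights $q$. The cells are parallel slabs, so the network is a path. The current on its $k$th edge is $\pm(\xi_1+\dots+\xi_k)$, and hence $\sigma_{k,k+1}^2=\frac kK(1-\frac kK)$.

For $n\ge4K^2$, none of the caps in $\Lambda_n$ is active. Using $\sqrt x\ge2x$ on $[0,\frac14]$,
$$\Lambda_n\ge\frac4{\sqrt n}\sum_{k=1}^{K-1}\frac kK\Big(1-\frac kK\Big)\ge\frac K{2\sqrt n}\ge\frac{hK}n.$$
Proposition 4 gives the lower bound $cK/\sqrt n$. The minimax risk is non-increasing in $n$, so it is at least $c$ for $n<4K^2$.

**(b)** Put $t=\min\{n^{-1/2},1/K\}$, $\mu_0=N(0,I)$ and $\mu_1=N(te_1,I)$. By Pinsker's inequality, the laws of the two $n$-samples are within total variation distance $\frac12$.

Let $z_k$ be the $k/K$ quantile of the standard normal law. Consecutive quantiles are more than $1/K$ apart. On the slab $\{z_k<x_1<z_k+t\}$, the correct label is therefore $k+1$ under $\mu_0$ and $k$ under $\mu_1$.

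Let $B$ be the union of these disjoint slabs over $K/4\le k\le3K/4$. There are at least $K/3$ of them. All lie in $\{-1\le x_1\le2\}$, where both densities of $x_1$ are bounded below by a universal constant. Hence $(\mu_0\wedge\mu_1)(B)\ge cKt$. At each point of $B$, any prediction is wrong under at least one source. The two risks of any estimator thus sum to at least $\frac12(\mu_0\wedge\mu_1)(B)\ge cKt$.

**(c)** Let $A_\eta$ multiply the second coordinate by $\eta>0$, and take as sources the images of $\mu_0$ and $\mu_1$ under $A_\eta$. Since $\langle A_\eta x,y_j\rangle=\langle x,A_\eta y_j\rangle$, the correct label of $A_\eta x$ is the label of $x$ for the source $\mu_i$ and the atoms $A_\eta y_j$.

As $\eta\to0$, these atoms converge to those of (b). For a fixed Gaussian source, optimal maps converge in probability when the target converges weakly [19, Corollary 5.23]. So, for small $\eta$, the two labels differ by exactly one on a subset of $B$ carrying at least half of $(\mu_0\wedge\mu_1)(B)$.

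Consecutive atoms are at least one unit apart, so $\|v-y_k\|^2+\|v-y_{k+1}\|^2\ge\frac12$ for every $v$. The argument of (b) now applies. ∎

**Remark 1.** The analysis uses (A1) only through Lemma 1. The convexity in that lemma is not preserved under mixing, so the proof does not cover Gaussian mixtures or arbitrary densities bounded above and below. Also, we do not claim that (4) is sharp for a given instance when its second term dominates.

## 5 Conclusions

For log-concave sources, and more generally under (A1), learning the cells of a semi-discrete transport map to accuracy $\epsilon$ takes $\Theta(K^2/\epsilon^2)$ samples in the worst case, in every dimension. The plug-in estimator attains this bound with a sub-Gaussian tail. It also attains the local minimax rate $\Lambda_n$ once $n\min_jq_j\ge1$ and $hK/n\le\Lambda_n$.

Two questions remain. One is to determine the local rate when the second-order term dominates. The other is whether stochastic gradient methods, which do not store the sample, can match the rate $K/\sqrt n$ under (A1).
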